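\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bS}{\bm{S}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\Est}{\operatorname{Est}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}
\title{\bf The Sampling Cost of Constraint Curvature in Derivative-free Stochastic Optimization}
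\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many independent noisy objective values are needed to find an $\epsilon$-stationary point under known equality constraints. The objective has a Lipschitz gradient and a bounded initial gap, the feasible manifold has dimension $m$ and root-mean-square curvature at most $\kappa$, and the number of variables is unrestricted. A multilevel estimator of the reduced gradient needs $\tO(m^2(\epsilon^{-6}+\kappa\epsilon^{-5}))$ values. For $m\ge2$ and $\kappa\ge1/\epsilon$, we prove that the minimax cost is $\widetilde\Theta(m^2\min\{\kappa\epsilon^{-5},\epsilon^{-7}\})$. In the same range, simulating only feasible points costs at least a further factor $\min\{\kappa\epsilon,1/\epsilon\}^2$, up to logarithms. By comparison, SQP-ASTRO-DF with fixed parameters and a fixed Hessian bound needs $\Omega(\kappa^5\epsilon^{-6})$ values on a helix in three variables.
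\end{abstract}

\section{INTRODUCTION}
This paper concerns the simulation budget needed to solve
\begin{equation}\label{eq:prob}
\min_{\bx\in\R^d}\ f(\bx):=\E_\xi[F(\bx,\xi)]\quad\text{subject to}\quad\bc(\bx)=0 .
\end{equation}
The map $\bc:\R^d\to\R^p$ and its Jacobian $\sA$ are known, whereas $f$ is seen only through replications $F(\bx,\xi)$. Let $\M$ be the feasible set, $m:=d-p\ge1$ its dimension, and $\sP(\bx)$ the orthogonal projector onto the null space of $\sA(\bx)$. For $\epsilon\in(0,1)$, a point is \emph{$\epsilon$-stationary} if
\[
\pi(\bx):=\|\bc(\bx)\|+\|\sP(\bx)\nabla f(\bx)\|\le\epsilon .
\]
Two assumptions are in force throughout.

\begin{assumption}\label{as:f}
The gradient $\nabla f$ is $1$-Lipschitz on $\R^d$, and a point $\bx_0\in\M$ with $f(\bx_0)-\inf_{\R^d}f\le1$ is given. Each replication uses an independent $\xi$ and has variance at most $\sigma^2$, where $\sigma\ge1$.
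\end{assumption}
The two constants equal to $1$ fix the units of $\bx$ and $f$. They imply $\|\nabla f(\bx)\|\le\sqrt2$ whenever $f(\bx)\le f(\bx_0)$.

\begin{assumption}\label{as:c}
The Jacobian is Lipschitz and has rank $p$ everywhere. If $\bx$ and $\by$ are joined by a $C^1$ curve of length $\ell$ in $\M$, then $\|\sP(\bx)-\sP(\by)\|_F\le\sqrt{2m}\,\kappa\,\ell$.
\end{assumption}
Thus $\kappa$ bounds the root-mean-square rate at which the $m$ tangent directions turn. For a curve it is a bound on the usual curvature. If $\sA$ is $\kappa_{Lc}$-Lipschitz with singular values at least $\kappa_{\sA\min}$ on $\M$, one may take $\kappa=\kappa_{Lc}/\kappa_{\sA\min}$. Indeed, differentiating $\sA\sP=0$ along a curve gives $\dot\sP\sP=-\sA^+\dot\sA\sP$, which has rank at most $m$, and $\|\dot\sP\|_F=\sqrt2\|\dot\sP\sP\|_F$.

Felice, Shashaani, and Roberts \cite{FSR} introduced SQP-ASTRO-DF for \eqref{eq:prob}, motivated by activity networks with a nonlinear budget constraint. Their almost-sure convergence theorem gives no rate, and the constants in its proof depend on $d$, $\kappa_{Lc}$ and $\kappa_{\sA\min}$. We ask how much of this dependence any method must pay in replications.

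Let $N^*$ be the smallest budget with which some randomized algorithm returns an $\epsilon$-stationary point, with probability at least $2/3$, on every instance with the given $(m,\kappa,\sigma)$ and any $d$. Replications may be taken anywhere in $\R^d$, and computations with $\bc$ are free. For $\epsilon$ below a universal constant, Theorems~\ref{th:upper}, \ref{th:cap} and \ref{th:lower} give
\begin{equation}\label{eq:main}
N^*=\begin{cases}
\tO(m^2\sigma^2\epsilon^{-6}), & \kappa\le\epsilon^{-1},\\
\widetilde\Theta(m^2\sigma^2\kappa\,\epsilon^{-5}), & \epsilon^{-1}\le\kappa\le\epsilon^{-2},\ m\ge2,\\
\widetilde\Theta(m^2\sigma^2\epsilon^{-7}), & \kappa\ge\epsilon^{-2},\ m\ge2 .
\end{cases}
\end{equation}
So the rate $\epsilon^{-6}$ known for unconstrained problems survives up to curvature $1/\epsilon$, and this threshold is sharp up to logarithms. Well beyond it, optimal methods must simulate infeasible designs. SQP-ASTRO-DF with fixed parameters can need order $\kappa^5\epsilon^{-6}$ replications (Theorem~\ref{th:helix}). At $\kappa=1/\epsilon$ this is $\epsilon^{-11}$, where $\tO(\epsilon^{-6})$ suffices.

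Tildes hide powers of logarithms of $m$, $1/\epsilon$ and the inverse failure probability. The letter $C$ denotes universal constants that may change between occurrences.

\section{Related Works}
Without common random numbers, unconstrained ASTRO-DF has sample complexity $\tO(\epsilon^{-6})$ \cite{HSP}. Its constrained versions \cite{FSR,FSR2} have asymptotic guarantees. Riemannian zeroth-order methods \cite{LBM} have bounds that depend on $m$ instead of $d$, but curvature enters their leading term through the smoothness constant of the objective on the manifold. The effect of sectional curvature on a single gradient estimate is studied in \cite{MH}. We know of no published matching bounds in terms of constraint curvature for noisy function values.

Charging only for the objective follows the inexpensive-constraints model of \cite{CGT}. In that spirit, \cite{HMT} shows that a known polytope can make a quadratic hard for deterministic first-order methods. The closest zeroth-order lower bound we know is $\Omega(d\epsilon^{-4})$ for unconstrained problems with reusable samples \cite{XY}, which is a different oracle model.

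Several of our tools are borrowed. The spherical gradient estimator and median amplification are from \cite{NY,FKM}. Dyadic telescoping is used in multilevel Monte Carlo \cite{Giles} and in private counting \cite{DNPR}. Theorem~\ref{th:cap} combines Ekeland's perturbation \cite{Ekeland} with a sketch-and-project gradient update \cite{SEGA}. Revealing a hard instance in stages, and bounding the effect of distant queries, follow \cite{CDHS,Arj}. The factor $m^2$ comes from a separable sum, as in \cite{Shamir}. Hyperbolic volume growth was used for geodesically convex lower bounds in \cite{HM,CB}, and rapidly rotating circles were used to embed the hyperbolic plane in \cite{Bl}.

\section{Inexact Evaluation of Linear Images of the Gradient}
Our algorithms need products $\sW\nabla f(\bx)$ for known matrices $\sW$. The cost of such a product scales with the fourth power of the size of $\sW$.

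\begin{lemma}\label{lem:est}
Suppose $f(\bx)\le f(\bx_0)$, $\operatorname{rank}\sW\le2m$, $\delta>0$ and $\alpha\in(0,1/2)$. There is an estimator $\Est(\bx,\sW,\delta)$ that is within $\delta$ of $\sW\nabla f(\bx)$ with probability at least $1-\alpha$ and uses at most
\[
C\sigma^2\,(\|\sW\|_F/\delta)^4\,L^3\log(L/\alpha)
\]
replications, where $L:=\log_2(4m)$.
\end{lemma}
\begin{proof}
We first estimate $\sU^\top\nabla f(\bx)$ to accuracy $\delta'$, where $\sU$ has $k$ orthonormal columns. If $\delta'\ge2$, return zero without sampling. Otherwise let $\rho=\delta'/6$, draw $\bu$ uniformly from the unit sphere of $\R^k$, and form
\[
\bm Y=\frac{k}{2\rho}\big(F(\bx+\rho\sU\bu,\xi)-F(\bx-\rho\sU\bu,\xi')\big)\bu .
\]
By the divergence theorem, $\E\bm Y$ is the average of $\sU^\top\nabla f(\bx+\rho\sU\bw)$ over $\|\bw\|\le1$, so the bias is at most $\rho$. Also
\[
\E\|\bm Y\|^2\le k^2\big((\sqrt2+\rho)^2+\sigma^2/(2\rho^2)\big)\le Ck^2\sigma^2/\delta'^2 .
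\]
An average of $Ck^2\sigma^2/\delta'^4$ copies therefore has error at most $\delta'/3$ with probability at least $3/4$. Take $C\log(L/\alpha)$ independent averages, and select one that is within $2\delta'/3$ of more than half of them, if there is one. By Hoeffding's inequality, this gives error at most $\delta'$ with probability at least $1-\alpha/L$.

Now order the nonzero singular values of $\sW$ decreasingly and group their indices as $2^l\le i<2^{l+1}$. There are at most $L$ groups. Group $l$ has at most $2^l$ values, each at most $2^{-l/2}\|\sW\|_F$. Apply the first step to its right singular vectors with $\delta'=2^{l/2}\delta/(\sqrt L\|\sW\|_F)$. The resulting errors in $\sW\nabla f(\bx)$ are orthogonal and at most $\delta/\sqrt L$ each. Every group has $k^2/\delta'^4\le L^2(\|\sW\|_F/\delta)^4$, which gives the cost.
\end{proof}

Below, $\alpha$ is the permitted failure probability divided by the maximum number of calls to $\Est$. As long as all earlier calls are accurate, the base point of the next call satisfies $f(\bx)\le f(\bx_0)$. A union bound therefore lets us assume that all calls are accurate.

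\section{Multilevel Tangent Algorithm}
Curvature forces short steps, but across a short step the projector $\sP$ changes little. Algorithm~\ref{alg} freezes the point at which $\nabla f$ is estimated and pays only for changes in $\sP$. For $i\ge1$, let $i^-$ be $i$ minus the largest power of two dividing $i$.

\begin{algorithm}[h]
\caption{Multilevel tangent descent}\label{alg}
\textbf{Parameters:} $\Delta=\min\{\epsilon/16,1/\kappa\}$, the least $n=2^H\ge32\sqrt m/\epsilon$ with $H$ an integer, and $\delta=\epsilon/(8(H+1))$. Start from $\bX_0=\bx_0$.
\begin{algorithmic}[1]
\FOR{$k=0,1,\dots,\lfloor4/(\epsilon\Delta)\rfloor$}
\STATE Set $\bz_0=\bX_k$ and $\bG_0=\Est(\bX_k,\sP(\bz_0),\delta)$.
\FOR{$i=0,1,\dots,n-1$}
\STATE If $i\ge1$, set $\bG_i=\bG_{i^-}+\Est(\bX_k,\sP(\bz_i)-\sP(\bz_{i^-}),\delta)$.
\STATE If $\|\bG_i\|\le\epsilon/2$, return $\bz_i$.
\STATE Follow $\dot\bz=-\sP(\bz)\bG_i/\|\bG_i\|$ from $\bz_i$ for time $\Delta/n$ to obtain $\bz_{i+1}$.
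\ENDFOR
\STATE Set $\bX_{k+1}=\bz_n$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The vector field in the algorithm is bounded, locally Lipschitz and tangent to $\M$. Its flow exists, stays feasible, and requires no simulation.

\begin{theorem}\label{th:upper}
If $\kappa\le\epsilon^{-2}$, Algorithm~\ref{alg} returns a feasible $\epsilon$-stationary point with any prescribed probability less than one, using $\tO(m^2\sigma^2(\epsilon^{-6}+\kappa\epsilon^{-5}))$ replications.
\end{theorem}
\begin{proof}
The map $i\mapsto i^-$ deletes a binary digit $1$. So $\bG_i$ is a sum of at most $H+1$ estimates whose targets telescope to $\sP(\bz_i)\nabla f(\bX_k)$. The flow has speed at most one. For $\bz$ on the arc from $\bz_i$ to $\bz_{i+1}$ we get
\[
\|\sP(\bz)\nabla f(\bz)-\bG_i\|\le\Delta+\sqrt2\cdot\sqrt{2m}\,\kappa\frac{\Delta}{n}+(H+1)\delta\le\frac\epsilon4 .
\]
A returned point thus has $\pi\le3\epsilon/4$. If $\|\bG_i\|>\epsilon/2$, then $f$ decreases along the arc at rate at least $\|\bG_i\|-\epsilon/4\ge\epsilon/4$. Each completed outer iteration lowers $f$ by at least $\epsilon\Delta/4$, so the algorithm returns before the outer loop ends.

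For $0\le l<H$, exactly $n2^{-l-1}$ indices have $i-i^-=2^l$. Each of them satisfies $\|\sP(\bz_i)-\sP(\bz_{i^-})\|_F\le\sqrt{2m}\,2^l/n$, since $\kappa\Delta\le1$. The fourth powers of the Frobenius norms used in one outer iteration therefore sum to at most
\[
m^2+2m^2\sum_{l<H}(2^l/n)^3\le2m^2 .
\]
By Lemma~\ref{lem:est}, a whole outer iteration costs $\tO(m^2\sigma^2\epsilon^{-4})$, the same order as one reduced gradient. There are $O(\epsilon^{-2}+\kappa/\epsilon)$ outer iterations.
\end{proof}

For $\kappa>\epsilon^{-2}$ a different method shows that the cost stops growing. It solves a global subproblem over part of $\M$, and we use it only to bound $N^*$.

\begin{theorem}\label{th:cap}
For every $\kappa$, a feasible $\epsilon$-stationary point can be found with any prescribed probability less than one, using $\tO(m^2\sigma^2\epsilon^{-7})$ replications.
\end{theorem}
\begin{proof}
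Let $\delta=\epsilon/16$, and start with $\bx=\bx_0$ and $\bg=0$. In each pass, let $\by$ minimize $\bg^\top(\by-\bx)+\frac\epsilon2\|\by-\bx\|$ over $\by\in\M$ with $\|\by-\bx\|\le\delta$. There are two cases.
\begin{itemize}
\item If $\|\by-\bx\|<\delta$, set $\sW=\sP(\by)$. Local optimality gives $\|\sW\bg\|\le\epsilon/2$.
\item Otherwise set $\bu=(\by-\bx)/\delta$ and $\sW=\bu\bu^\top$. Comparison with $\bx$ gives $\bg^\top\bu\le-\epsilon/2$.
\end{itemize}
Compute $\bw=\sW(\Est(\bx,\sW,\delta)-\bg)$, which is within $\delta$ of $\sW(\nabla f(\bx)-\bg)$.

Suppose $\|\bw\|\le4\delta$. In the first case return $\by$, since $\pi(\by)\le\epsilon/2+6\delta<\epsilon$. In the second case move $\bx$ to $\by$. This lowers $f$ by at least $\delta(\epsilon/2-5\delta)-\delta^2/2\ge\epsilon^2/128$, so there are at most $128\epsilon^{-2}$ moves.

If $\|\bw\|>4\delta$, replace $\bg$ by the projection of $\bg+\bw$ onto the ball of radius $\sqrt2$ about the origin. This lowers $\|\bg-\nabla f(\bx)\|^2$ by at least $\|\bw\|^2-2\delta\|\bw\|\ge8\delta^2$. That squared error starts at no more than $2$, and a move raises it by at most $4\sqrt2\,\delta$. Hence the method returns within $C\epsilon^{-3}$ passes, and we stop it there in any event. Each pass costs $\tO(m^2\sigma^2\epsilon^{-4})$.
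\end{proof}

\section{Lower Bound Analysis}
We construct a feasible surface that contains a binary tree, and an objective whose only valley follows a hidden branch. After scaling, each level has length of order $1/\kappa$ and the valley has slope of order $\epsilon$. A unit gap then accommodates about $\kappa/\epsilon$ levels.

The obstacle is that a $1$-Lipschitz gradient cannot change by $\epsilon$ over a distance $1/\kappa\ll\epsilon$. We therefore store the next $K$ or so turns of the valley in the normal part of the gradient. The surface rotates them into its tangent plane one at a time.

Fix a smooth $\zeta$ with $\zeta=0$ on $(-\infty,0]$, $\zeta=1$ on $[1,\infty)$, and $\zeta'>0$ on $(0,1)$. Define
\[
h(t):=\int_{t-1}^t\zeta,\qquad a(s):=1-\zeta\Big(\frac{|s|-4}{6}\Big).
\]
Then $h(t)>0$ exactly when $t>0$, and $h=1$ on $[2,\infty)$. Also $a=1$ exactly on $[-4,4]$, $a=0$ exactly outside $(-10,10)$, and $a'\ne0$ exactly where $0<a<1$. Let $\psi\ge0$ be the function on $\R^2$ with
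\[
\psi(0,0)=2,\qquad\partial_s\psi=\zeta(s-1)-\zeta(-s),\qquad\partial_t\psi=2\zeta(t-1)-1 .
\]

Let $1\le K\le T$ be integers, with $T$ larger than a universal constant, and put $B:=\lceil20\log_2T\rceil$ and $q:=4T4^B$. Choose unit vectors $\be_0,\dots,\be_{2^T-1}\in\R^q$ with $|\be_i^\top\be_{i'}|\le2^{-B}$ for $i\ne i'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. For $1\le j\le T$, set
\[
V_j(s):=\sum_{i=0}^{2^j-1}a(2^js-i)\,\be_i,\qquad\chi_j(t):=a\Big(\frac{t-j}{K}\Big).
\]
At most $20$ terms of $V_j(s)$ are nonzero. So $\|V_j\|\le20$, and $\|V_j^{(l)}\|\le C2^{jl}$ for $l=1,2$.

The ambient space has scalar coordinates $s,t,u$, blocks $\bm o_j\in\R^2$ for $1\le j\le2T$, and blocks $\by_j,\bz_j\in\R^q$ for $1\le j\le T$. The surface $\Sigma=\{\Phi(s,t):(s,t)\in\R^2\}$ is the graph given by
\begin{align*}
u&=\psi(s,t), & \bm o_j&=h(t-j)(\cos2^js,\ \sin2^js),\\
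\by_j&=h(t-j)V_j(s), & \bz_j&=\sqrt K\,(1-\chi_j(t))\,h(t-j)V_j(s).
\end{align*}
Write $\Lambda(t):=2^{\min\{\max\{t,0\},2T\}}$. In the next three lemmas, $\sP$ is the tangent projector of $\Sigma$.

\begin{lemma}\label{lem:geom}
We have $\|\partial_s\Phi\|\le C\Lambda$ and $\|\partial_t\Phi\|\le C$. Along every $C^1$ curve in $\Sigma$, $\|\dot\sP\|_F\le C\|\dot\bx\|$.
\end{lemma}
\begin{proof}
We claim that $\|\partial_s^l\partial_t^{l'}\Phi\|\le C\Lambda^l$ whenever $l+l'\in\{1,2\}$. This is clear for the coordinates $s,t,u$.

The blocks $\bm o_j$ and $\by_j$ vanish unless $j<t$. For $l\ge1$ their derivatives have norm at most $C2^{jl}$, and these sum to at most $C\Lambda^l$. For $l=0$ at most two indices contribute.

The block $\bz_j$ vanishes unless $t\ge j+4K$. In that case $h(t-j)=1$ and $j+K\le\min\{t,2T\}$. For $l\ge1$ its derivative has norm at most $C\sqrt K2^{jl}\le C2^{(j+K)l}$, and these again sum to at most $C\Lambda^l$. For $l=0$ at most $CK$ orthogonal blocks contribute, each with norm at most $C/\sqrt K$. This proves the claim.

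Next, $\|\partial_s\Phi\|\ge\Lambda/C$. For $t\le3$ this follows from the coordinate $s$, and otherwise from $\bm o_j$ with $j=\min\{\lfloor t\rfloor-2,2T\}$. Using also the coordinate $t$, for all real $w_1,w_2$,
\[
\|w_1\partial_s\Phi+w_2\partial_t\Phi\|\ge\max\{|w_2|,\ \Lambda|w_1|/C-C|w_2|\}.
\]
Hence $\Lambda|w_1|+|w_2|\le C\|D\Phi\,\bw\|$, and the claim gives $\|D^2\Phi[\bw,\bw']\|\le C\|D\Phi\,\bw\|\,\|D\Phi\,\bw'\|$. Differentiating $(\sI-\sP)D\Phi\,\bw'=0$ along a curve with velocity $\dot\bx=D\Phi\,\bw$ yields
\[
\dot\sP\,D\Phi\,\bw'=(\sI-\sP)D^2\Phi[\bw,\bw'] .
\]
So $\dot\sP\sP$ has operator norm at most $C\|\dot\bx\|$. Its rank is at most two, and the result follows.
\end{proof}

We now define the objective. A bit string $b\in\{0,1\}^T$ determines the branch $i_0=0$, $i_j=2i_{j-1}+b_j$. The cutoff $\Pi(\by):=a(\|\by\|/(5\sqrt K))\,\by$ is the identity for $\|\by\|\le20\sqrt K$, and it satisfies
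\[
\|\Pi\|\le50\sqrt K,\qquad\|D\Pi\|\le C,\qquad\|D^2\Pi\|\le C/\sqrt K .
\]
Let $\vartheta(u)=u$ for $u\ge0$ and $\vartheta(u)=\sqrt K(\exp(u/\sqrt K)-1)$ for $u<0$. On the whole ambient space, put
\[
\Gamma_j(\bx):=\chi_j(t)\Pi(\by_j)+K^{-1/2}\Pi(\bz_j),\qquad
\phi_b(\bx):=\vartheta(u)-2\sum_{j=1}^T\be_{i_j}^\top\Gamma_j(\bx).
\]
On the surface, $\bz_j$ takes over from $\by_j$ as the window $\chi_j$ closes, so that $\Gamma_j(\Phi(s,t))=h(t-j)V_j(s)$. In particular,
\begin{equation}\label{eq:signal}
\|\Gamma_j\|\le C\sqrt K\ \text{ everywhere},\qquad\|\Gamma_j\|\le20\ \text{ on }\Sigma .
\end{equation}

\begin{lemma}\label{lem:reg}
The gradient of $\phi_b$ is $C/\sqrt K$-Lipschitz and has norm at most $C(\sqrt K+\sqrt{T/K})$. Moreover, $\phi_b(\Phi(0,0))-\inf\phi_b\le C(K^{3/2}+T)$.
\end{lemma}
\begin{proof}
At each $t$, at most $20K$ windows are nonzero, and $|\chi_j^{(l)}|\le CK^{-l}$. In the Hessian of the sum, the $tt$ entry is thus at most $CK\cdot K^{-2}\sqrt K$. The mixed $t$--$\by$ part has norm at most $C\sqrt K\cdot K^{-1}$. The rest is block diagonal with norm at most $C/\sqrt K$. Also $\vartheta'$ is $K^{-1/2}$-Lipschitz.

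The gradient has norm at most $C\sqrt K$ in the variables $(t,u,\by)$, and at most $C\sqrt{T/K}$ in $\bz$. Finally, the sum is bounded in absolute value by $C(K^{3/2}+T)$, while $\vartheta\ge-\sqrt K$ and $\phi_b(\Phi(0,0))=2$.
\end{proof}

The next lemma excludes stationary points of every kind, including saddles, unless $s$ identifies the end of the hidden branch.

\begin{lemma}\label{lem:grad}
There is a universal $c_1>0$ such that $\|\sP\nabla\phi_b\|\ge c_1$ at every point $\Phi(s,t)$ with $|2^Ts-i_T|\ge10$.
\end{lemma}
\begin{proof}
Let $\theta_j:=2^js-i_j$ and $a_j:=a(\theta_j)$ for $1\le j\le T$. Set $a_j:=1$ for $j\le0$ and $a_j:=0$ for $j>T$. Define
\[
E(s,t):=\psi(s,t)-2\sum_{j=1}^Th(t-j)\,a_j .
\]
By near-orthogonality, $\phi_b\circ\Phi-E$ has $t$-derivative at most $C2^{-B}$ and $s$-derivative at most $C2^{-B}\Lambda$ in absolute value. By Lemma~\ref{lem:geom}, and since $T$ is large, it suffices to bound $|\partial_tE|+2|\partial_sE|/\Lambda$ below by a universal positive constant.

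Write $t=k+\tau$ with $k$ an integer and $\tau\in[0,1)$. From $h'(t)=\zeta(t)-\zeta(t-1)$ we obtain
\[
\partial_tE=1-2\big[(1-\zeta(\tau))a_{k-1}+\zeta(\tau)a_k\big].
\]
Let $s^*:=2^{-T}i_T\in[0,1)$, so that $2^js^*-i_j\in[0,1)$. Whenever $\partial_s\psi$ or $-a'(\theta_j)$ is nonzero, it has the sign of $s-s^*$. There is therefore no cancellation in $\partial_sE$:
\[
|\partial_sE|=|\partial_s\psi|+2\sum_{j=1}^T2^jh(t-j)\,|a'(\theta_j)| .
\]
If $k\le0$, or if $k=1$ and $a_1=1$, then $\partial_tE=-1$. If $k=1$ and $a_1<1$, then $s>2$ or $s<-3/2$, so $|\partial_s\psi|=1\ge\Lambda/4$. If $k>T$, then $\partial_tE=1$, because $a_T=0$ by hypothesis.

It remains to treat $2\le k\le T$. Put $\theta=\theta_{k-1}$, so that $\theta_k=2\theta-b_k$. Since $\Lambda\le2^{k+1}$, the quantity to be bounded is at least
\[
\big|1-2[(1-\zeta(\tau))a(\theta)+\zeta(\tau)a(2\theta-b_k)]\big|+h(1+\tau)|a'(\theta)|+h(\tau)|a'(2\theta-b_k)| .
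\]
This expression equals $1$ for $|\theta|\ge10$. Suppose it vanishes for some $|\theta|<10$ and $\tau\in[0,1]$. The second term forces $|\theta|\le4$, so $a(\theta)=1$. The first term then forces $\tau>0$ and $a(2\theta-b_k)<1$. But $|2\theta-b_k|\le9$, so the third term is positive, a contradiction. Compactness of $[-10,10]\times[0,1]\times\{0,1\}$ gives the universal lower bound.
\end{proof}

We next show that the costs of learning successive parts of the branch add up, wherever the algorithm samples. A list of real numbers \emph{locates} $b$ if it contains some $s$ with $|2^Ts-i_T|<10$.

\begin{lemma}\label{lem:info}
Let $b$ be uniform on $\{0,1\}^T$. Suppose a query at $\bx$ returns $\sum_{j=1}^T\be_{i_j}^\top\Theta_j(\bx)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Here the maps $\Theta_j$ do not depend on $b$, $\|\Theta_j\|\le\varrho$ at all permitted query points, and $4B\varrho^2\le\sigma^2$. If an algorithm makes at most $T\sigma^2/(32B^2\varrho^2)$ queries and outputs at most $2^{T/4}$ numbers, then it locates $b$ with probability at most $2/T$.
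\end{lemma}
\begin{proof}
Pad the run to $J=\lfloor T/(2B)\rfloor$ rounds of $n=\lfloor\sigma^2/(4B\varrho^2)\rfloor$ queries. Let $\PP$ be the joint law of $b$, the algorithm's random seed, and the observations. Let $\QQ$ be the same law when, in each round $l$, the oracle keeps only the terms $j\le lB$. For a query $\bX$ in round $l$, the omitted part is
\[
D:=\sum_{j>lB}\be_{i_j}^\top\Theta_j(\bX),\qquad|D|\le T\varrho .
\]

To bound $\E_\QQ D^2$, let $\QQ_l$ agree with $\QQ$ before round $l$ but keep only the terms $j\le(l-1)B$ in round $l$. Under $\QQ_l$, condition on $\bX$ and the first $(l-1)B$ bits. The remaining bits are still uniform, so each $i_j$ with $j>lB$ is uniform on a set $I$ with $|I|\ge2^B$. The Gram matrix of $\{\be_i\}_{i\in I}$ has norm at most $1+|I|2^{-B}$. Each term of $D$ therefore has second moment at most $2^{1-B}\varrho^2$, and
\[
\E_{\QQ_l}D^4\le T^2\varrho^2\,\E_{\QQ_l}D^2\le2^{1-B}T^4\varrho^4 .
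\]

Let $Z$ be the likelihood ratio of $\QQ$ to $\QQ_l$ on the first $l$ rounds. The two laws differ in $n$ conditional Gaussian means, each by at most $B\varrho$. Conditioning one query at a time gives
\[
\E_{\QQ_l}Z^2\le\exp(nB^2\varrho^2/\sigma^2)\le\exp(B/4)\le2^{B/2}.
\]
By Cauchy--Schwarz and $2^{B/4}\ge T^5$, we get $\E_\QQ D^2=\E_{\QQ_l}[ZD^2]\le2T^{-3}\varrho^2$.

The chain rule for relative entropy now yields
\[
\mathrm{KL}(\QQ\,\|\,\PP)=\sum_{\text{queries}}\frac{\E_\QQ D^2}{2\sigma^2}\le\frac{Jn\varrho^2}{T^3\sigma^2}\le T^{-2}.
\]
By Pinsker's inequality, $\PP$ and $\QQ$ are within $1/T$ in total variation. Under $\QQ$, at least $T/2$ bits are never used, and each output number is compatible with at most $20$ values of $i_T$. The output thus locates $b$ with $\QQ$-probability at most $20\cdot2^{T/4}2^{-T/2}\le1/T$.
\end{proof}

The lower bound follows by scaling and taking products. We allow the algorithm a long list of candidates, so the theorem also covers methods that visit a stationary point without recognizing it.

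\begin{theorem}\label{th:lower}
There are universal constants $\epsilon_0,C>0$ with the following property. Let $\epsilon\le\epsilon_0$, $m\ge2$, $\sigma\ge1$, $\kappa\ge1/\epsilon$, and $R:=\min\{\kappa\epsilon,1/\epsilon\}$. There is a finite family of instances satisfying Assumptions~\ref{as:f} and~\ref{as:c}, with a common constraint, $d\le m\epsilon^{-C}$ variables and $\mathcal N(0,\sigma^2)$ noise, for which the following holds. Suppose an algorithm with budget $N$ outputs at most $2^{1/\epsilon}$ points, and on every instance includes an $\epsilon$-stationary point with probability at least $1/10$. Then
\begin{itemize}
\item[(i)] $N\ge m^2\sigma^2\epsilon^{-6}R\,/\,(C\log^2(1/\epsilon))$;
\item[(ii)] if it simulates only feasible points, $N\ge m^2\sigma^2\epsilon^{-6}R^3/\,(C\log^2(1/\epsilon))$.
\end{itemize}
\end{theorem}
\begin{proof}
For universal constants $C_1$ and $c_2\le1$ chosen below, let
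\[
K=\lfloor\min\{\kappa\epsilon,c_2/\epsilon\}^2\rfloor,\quad
T=\lfloor c_2\sqrt K\epsilon^{-2}\rfloor,\quad
r=\frac{C_1\epsilon}{\sqrt K},\quad\gamma=\frac{3\epsilon}{c_1},\quad m'=\lfloor m/2\rfloor .
\]
For small $\epsilon$, we have $1\le K\le T\le\epsilon^{-3}$ and $T\ge4/\epsilon$. Let $\M$ be the product of $m'$ copies of $(r/\sqrt{m'})\Sigma$, times a line if $m$ is odd. For bit strings $b^1,\dots,b^{m'}$, define
\[
f(\bx):=\frac{\gamma r}{m'}\sum_{l=1}^{m'}\phi_{b^l}\big(\sqrt{m'}\,\bx^l/r\big),
\]
and start each copy at the scaled image of $\Phi(0,0)$. The bound on $d$ follows from $q\le CT^{41}$.

By Lemma~\ref{lem:geom}, curves in $\M$ satisfy $\|\dot\sP\|_F\le C\sqrt{m'}\,\|\dot\bx\|/r$. By Lemma~\ref{lem:reg}, $\nabla f$ is $C\gamma/(r\sqrt K)$-Lipschitz. Since $\sqrt K/\epsilon\le\kappa$, a large $C_1$ gives the required curvature and Lipschitz bounds. The gap is then at most $C\epsilon^2(K+T/\sqrt K)$, and $\|\nabla f\|\le C\epsilon(\sqrt K+\sqrt{T/K})$. A small $c_2$ makes both at most $1$.

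The set $\M$ is a graph $\{(\bu,\varphi(\bu))\}$ over $m$ coordinates, and $\varphi$ has bounded first and second derivatives. Take $\bc(\bu,\bw):=\arctan(\bw-\varphi(\bu))$ componentwise. This map is bounded, and its Jacobian is Lipschitz with full rank everywhere. The projector $\sP(\bu,\bw)$ does not depend on $\bw$.

Suppose $(\bu,\bw)$ is $\epsilon$-stationary. Then $\|\bw-\varphi(\bu)\|\le2\|\bc(\bu,\bw)\|$, so the feasible point $(\bu,\varphi(\bu))$ has $\|\sP\nabla f\|^2\le4\epsilon^2$. By Lemma~\ref{lem:grad}, each copy whose unscaled $s$-coordinate fails to locate $b^l$ contributes at least $9\epsilon^2/m'$ to this square. A successful output therefore locates at least half of the strings.

Now draw the strings independently and uniformly. Fix $l$ and reveal all the other strings. After known terms are subtracted, the observations have the form in Lemma~\ref{lem:info}. By \eqref{eq:signal}, we may take $\varrho=C\epsilon^2/m$ in case (i) and $\varrho=C\epsilon^2/(m\sqrt K)$ in case (ii). In both cases $4B\varrho^2\le\sigma^2$ for small $\epsilon$.

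If $N\le T\sigma^2/(32B^2\varrho^2)$, each string is located with probability at most $2/T$. By Markov's inequality, the average success probability is then at most $4/T<1/10$, a contradiction. Substituting $\sqrt K\ge R/C$, $T\ge R\epsilon^{-2}/C$ and $B\le C\log(1/\epsilon)$ proves both parts.
\end{proof}

Together with Theorems~\ref{th:upper} and~\ref{th:cap}, this proves \eqref{eq:main}. The instances also have the bounded gradient, bounded constraint values and global LICQ required in \cite{FSR}. The lower bound is stated in terms of the curvature of the feasible set. For our particular defining function $\bc$, the ratio $\kappa_{Lc}/\kappa_{\sA\min}$ is much larger than that curvature.

\section{SQP-ASTRO-DF on a Helix}
We now compare \eqref{eq:main} with Algorithm~1 of \cite{FSR}, using the notation of that paper. Fix its parameters and the constants in its Assumptions 5--9, including the model Hessian bound $\kappa_{\mathrm u\mathsf H}$. Assume fresh replications in each iteration and an inflation sequence $\lambda_k\ge\underline\lambda\log(k+2)$, with $\underline\lambda>0$ fixed. We use the following properties of the method.
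\begin{itemize}
\item[(a)] Each estimate averages at least $n_k:=\sigma_{\min}^2\lambda_k/(\kappa_{\mathrm d}^2\Delta_k^4)$ replications, and $\Delta_k\le\Delta_{\max}$.
\item[(b)] The step is $\bS_k=\bm s_k^{\mathrm n}+\bS_k^{\mathrm t}$, with $\|\bS_k\|\le2\Delta_k$ and $\sA_k\bS_k^{\mathrm t}=0$. Also $\|\bm s_k^{\mathrm n}\|\le\|\bc_k\|/\kappa_{\mathrm{bon}}$, where $\kappa_{\mathrm{bon}}$ depends only on the fixed constants and the singular value bounds for $\sA_k$ \cite[Lemma 5.1]{FSR}.
\item[(c)] The normal decrease $\delta_k^{\mathrm n}:=\|\bc_k\|-\|\bc_k+\sA_k\bS_k\|$ is at least
\[
\kappa_{\mathrm{ncr}}\kappa_{\sA\min}\min\{a^{\mathrm n}\Delta_k,\ \kappa_{\sA\min}\|\bc_k\|/(1+\|\sA_k\|^2)\}.
\]
The tangent model has reduced gradient norm $g_k:=\|\sP(\bX_k)(\bG_k+\mathsf H_k\bm s_k^{\mathrm n})\|$, and it decreases by at least $\kappa_{\mathrm{tcr}}\,g_k\min\{a^{\mathrm t}\Delta_k,\ g_k/\kappa_{\mathrm u\mathsf H}\}$.
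\item[(d)] On a successful iteration, $\|\bc_k\|+\|\sP(\bX_k)\bG_k\|\ge\mu\Delta_k$. Moreover, the estimated merit function $\bar F+\varsigma_k\|\bc\|$ decreases by at least $\eta\nu\varsigma_k\delta_k^{\mathrm n}$, where $\varsigma_k\ge\varsigma_{\min}$.
\end{itemize}

The test problem has $d=3$, additive $\mathcal N(0,1)$ noise, and
\[
\bc(\bx)=\omega\Big(x_2-\frac{\cos\kappa x_1}{\kappa},\ x_3-\frac{\sin\kappa x_1}{\kappa}\Big),\qquad\bx_0=(0,1/\kappa,0).
\]
The objective depends only on $x_1$. Its derivative is $-2\epsilon$ for $|x_1|\le1/(4\epsilon)$, tapers linearly to zero over one further unit on each side, and is zero beyond. The feasible set is a helix of curvature $\kappa/2$, so Assumptions~\ref{as:f} and~\ref{as:c} hold for $\epsilon\le1/2$. At every point, $\sA$ has singular values $\omega$ and $\sqrt2\,\omega$, and its unit null vector is $(1,-\sin\kappa x_1,\cos\kappa x_1)/\sqrt2$. We take $\kappa_{\sA\min}=\omega$.

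\begin{theorem}\label{th:helix}
There are $\omega\ge1$ and $\epsilon_1,c_3>0$, depending only on the fixed parameters, such that the following holds for all $\kappa\ge1$ and $\epsilon\le\epsilon_1$. With probability at least $9/10$, SQP-ASTRO-DF uses at least $c_3\kappa^5\epsilon^{-6}$ replications on this problem before any iterate is $\epsilon$-stationary.
\end{theorem}
\begin{proof}
We choose a constant $\kappa_{\mathrm{err}}$ first, then $\omega$, then $\epsilon_1$. By the maximal inequality for Gaussian exponential martingales, the chance that the sample mean errs by more than $\kappa_{\mathrm{err}}\Delta_k^2$ at some sample size $n\ge n_k$ is at most $2\exp(-n_k\kappa_{\mathrm{err}}^2\Delta_k^4/2)$. For large $\kappa_{\mathrm{err}}$, these bounds sum to at most $1/10$ over all iterates and trial points. We work on the complementary event.

Let $v_k:=\|\bc_k\|/\omega$. A step changes $f$ by at most $4\epsilon\Delta_k$. Dividing the merit inequality in (d) by $\varsigma_k\omega$ and using (c), every successful iteration satisfies
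\begin{equation}\label{eq:merit}
v_{k+1}\le v_k-\beta_0\min\{\Delta_k,v_k\}+\frac{C_0}{\omega}(\epsilon\Delta_k+\Delta_k^2),
\end{equation}
where $\beta_0\in(0,1)$ and $C_0$ do not depend on $\omega$, $\kappa$ or $\epsilon$. Put
\[
\beta:=\tfrac13\kappa_{\mathrm{tcr}}\min\{a^{\mathrm t},\mu/(2\kappa_{\mathrm u\mathsf H})\}<1,\qquad\bar v:=\beta^2\epsilon^2/(12\kappa).
\]
We show by induction that $v_k\le\bar v$ for all $k$, and that every successful iteration has $\Delta_k<\epsilon/\kappa$. We have $v_0=0$, and unsuccessful iterations leave $v_k$ unchanged.

Suppose iteration $k$ is successful, $v_k\le\bar v$ and $\Delta_k\ge\epsilon/\kappa$. Then $\|\bc_k\|\le\omega\epsilon\Delta_k$, so (b) and (d) give $g_k\ge\mu\Delta_k/2$ for small $\epsilon$. The tangent model decreases by at most $g_k\|\bS_k^{\mathrm t}\|+\kappa_{\mathrm u\mathsf H}\|\bS_k^{\mathrm t}\|^2/2$, so (c) forces $\|\bS_k^{\mathrm t}\|\ge2\beta\Delta_k$. Again for small $\epsilon$, the first component of $\bS_k$ then has magnitude at least $\sqrt2\beta\Delta_k-\|\bm s_k^{\mathrm n}\|\ge\beta\Delta_k$.

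Let $y$ be $\kappa$ times this component. The linearization error of $\bc/\omega$ has norm
\[
\kappa^{-1}\|(1-\cos y,\ y-\sin y)\|\ge\min\{y^2,|y|\}/(3\kappa).
\]
Write $w_k:=\min\{\kappa\Delta_k^2,\Delta_k\}$, and note that $w_k\ge\epsilon\Delta_k\ge\epsilon^2/\kappa$. Since $\delta_k^{\mathrm n}\ge0$, we obtain
\[
v_{k+1}-v_k\ge\beta^2w_k/3-2\bar v\ge\beta^2w_k/6 .
\]
But \eqref{eq:merit} gives $v_{k+1}-v_k\le C_0(2+\Delta_{\max})w_k/\omega$, a contradiction for large $\omega$.

A successful iteration therefore has $\Delta_k<\epsilon/\kappa$, and the last term of \eqref{eq:merit} is at most $2C_0\epsilon\Delta_k/\omega$. For large $\omega$, if $v_k\ge\Delta_k$ then $v_{k+1}\le v_k$. Otherwise $v_{k+1}\le(1-\beta_0)\bar v+2C_0\epsilon^2/(\kappa\omega)\le\bar v$. This completes the induction.

Every point with $|x_1|\le1/(4\epsilon)$ has $\pi\ge\sqrt2\,\epsilon$. Leaving this region takes at least $\kappa/(8\epsilon^2)$ successful iterations. By (a), each costs at least a constant times $(\kappa/\epsilon)^4$ replications.
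\end{proof}

The rejection of longer steps here is the Maratos effect \cite{Maratos}. It multiplies the number of iterations by $\kappa$, and the sampling rule contributes the other four powers. Algorithm~\ref{alg} avoids this because its simulation accuracy is not tied to the length of its inner steps.

\section{Conclusion}
For feasible sets of dimension $m\ge2$ and curvature bound $\kappa\ge1/\epsilon$, with the number of variables unrestricted, we have determined the minimax simulation budget up to logarithms, jointly in $m$, $\sigma$, $\kappa$ and $\epsilon$. The factor $\kappa^5$ that SQP-ASTRO-DF can pay over the rate $\epsilon^{-6}$ can be reduced to $1+\min\{\kappa\epsilon,1/\epsilon\}$, and in this range no further. We have not proved a matching lower bound for $\kappa<1/\epsilon$ or for $m=1$. Also open here are the optimal budget when $d$ is small, the exact cost of feasible-only simulation, and the effect of common random numbers.

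\end{document}
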